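# Sharp identifiability thresholds for synthetic control with an unproxied latent cause, under invariant monotone mechanisms and uncertain timing

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control is biased when the target unit has a shifting latent cause that no donor reflects. Zeitler, Vlontzos and Gilligan-Lee (2023) bound this bias by judging that missing proxies matter no more than observed ones. We show when the effect can be identified without that judgement.

We take as given a synthetic control that removes the proxied causes, and observe the expected gap between target and control in each period. The unproxied contribution may be any bounded sequence. The intervention falls on one of $T$ dates, each with probability at most $\Gamma/T$ given the whole path of the unproxied cause.

We prove matching upper and lower bounds for three classes of invariant mechanism. If the untreated gap is an unknown non-decreasing $L$-Lipschitz function of the treated gap, with $L\ge2$ fixed, the effect at a fixed lag can be estimated uniformly consistently if and only if $\Gamma=o(\log T)$. If the relation is strictly increasing and the untreated gap takes at most $J$ values, with $J\ge5$ fixed, the condition is $\Gamma=o(\sqrt T)$, and recovery is then exact with probability tending to one. For an additive effect the condition is again $\Gamma=o(\sqrt T)$, and we find the optimal bias bound, up to constants, for every $T$ and $\Gamma$.

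## 1 Introduction

Synthetic control methods estimate the effect of an intervention on one unit by comparing it with a function of untreated donor units. They work because the donors are proxies for the latent causes of the target.

Consider a hospital that adopts a new discharge protocol. Other hospitals reveal the epidemics and national policies that drive its readmission rate. They reveal nothing about its own staffing. If staffing changes, the gap between the hospital and its synthetic control changes too, whether or not the protocol works.

Zeitler et al. (2023) formulate this problem in a structural causal model. They appeal to invariant causal mechanisms for identification when every latent cause has proxies. When a cause $w$ has none, they bound the resulting bias by the weights and shifts of the observed donors. As their simulations show, that bound fails when the missing proxies shift more than the observed ones. This leaves a basic question: does invariance identify anything once the unproxied cause can move arbitrarily?

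The answer depends on how much $w$ reveals about the *date* of the intervention. A staffing change can imitate the protocol by occurring at the same moment. If the protocol could have started on many dates, imitation is harder. We measure this by a parameter $\Gamma$: given the entire past and future of $w$, none of the $T$ candidate dates has probability above $\Gamma/T$. We assume no stationarity, mixing or smoothness in time.

The table states our results for the effect $s$ periods after the intervention. It assumes a known synthetic control, a bounded unproxied contribution, and access to each period's expected gap. Here $T_s=T/(s+1)$, the confidence level is $1-\alpha\ge0.99$, and $\Lambda=\Gamma/\alpha$.

| Invariant mechanism | Identifiable if and only if | Optimal accuracy, up to constants |
|---|---|---|
| Monotone and $L$-Lipschitz, $L\ge2$ | $\Gamma=o(\log T_s)$ | error $\min\{1,\Lambda/\log T_s\}$ |
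| Strictly monotone, at most $J$ values, $J\ge5$ | $\Gamma=o(\sqrt{T_s})$ | exact, except with probability $\min\{1,\Gamma/\sqrt{T_s}\}$ |
| Additive | $\Gamma=o(\sqrt T)$ | error $\dfrac{\min\{1,\sqrt{\log\Lambda/\log T}\}}{1+\log_+(\sqrt T/\Lambda)}$ |

In this setting, our contributions are:

1. We identify individual counterfactuals non-parametrically under arbitrary drift of an unproxied cause.
2. We prove that the tolerated confounding cannot be increased, for any estimator.
3. We give the optimal sensitivity bound for additive effects. It tends to zero even when confounding is polynomially large.

**Paper organisation.** We review related work, prove identifiability, and then show where it fails. We finish with the additive model. A counting lemma is proved in the appendix.

## 2 Related work

**Identifiability of synthetic controls.** Identification has been derived from linear factor models (Abadie et al., 2010), proximal assumptions (Shi et al., 2021), and non-parametric factor models (Athey and Imbens, 2025; Deaner et al., 2026). These arguments use other units to account for the systematic movements of the target. We study the movements that remain.

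Bottmer et al. (2024), J. Chen (2023) and X. Chen (2026) treat the intervention date as random. Our timing condition is the one in Corollary 3.2 of J. Chen (2023). That result bounds prediction loss in terms of the loss of the best donor weights, which need not vanish under an unproxied cause.

**Invariant causal mechanisms.** Recovering a monotone mechanism by matching quantiles is the idea behind changes-in-changes (Athey and Imbens, 2006). That method assumes that the latent distribution within a group is constant over time. We let it vary arbitrarily and use uncertainty about the date instead.

**Sensitivity analysis.** Bounds on assignment probabilities go back to Rosenbaum (2002). Another approach restricts the untreated path, through relative magnitudes or curvature (Rambachan and Roth, 2023; Spruk, 2026) or a kernel norm (Cho, 2026). We restrict only its range.

**Sources of the techniques.**

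- Bounded sequences are predictable at most time scales (Drucker, 2013; Qiao and Valiant, 2019).
- Our counting lemma is a quantitative relative of Young's (1908) theorem that the left and right limit points of a function agree outside a countable set.
- Our Gaussian construction is the binary tree mechanism of differential privacy (Dwork et al., 2010; Chan et al., 2011). Bairaktari et al. (2026) prove its $\log^{3/2}T$ error optimal by following extremes down a tree, an idea also used in Section 3.3. For fixed $\Lambda$, our additive rate is the counterpart of theirs, and we do not claim that case as new.
- Our labelled tree follows the composition argument of Ambainis et al. (2020) for bounded-depth Dyck languages. Their quantum query bounds have the same square-root scale, with logarithmic factors in the upper bound.

## 3 Methods

### 3.1 Non-parametric identifiability without proxies

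Throughout, $T\ge4$, the periods are $t=1-T,\dots,2T$, and $c,C$ denote positive absolute constants. A median of a finite list means its lower median.

**Definition 1 (Synthetic control model with an unproxied cause).** The intervention date is $\tau\in\{1,\dots,T\}$, and $I^t=\mathbf 1\{t\ge\tau\}$. Donors and target satisfy
$$x^t=f(u^t,\epsilon_x^t),\qquad y^t=g(u^t,w^t,I^t,\epsilon_y^t).$$
The errors are i.i.d. over time and independent of $(u,w,\tau)$. The mechanisms $f,g$ do not depend on $t$. A known synthetic control $h$ removes the proxied cause:
$$\mathbb E\big[g(u,w,i,\epsilon_y)-h(f(u,\epsilon_x))\big]=\Delta(w,i)\quad\text{for all }u,w,i .$$
The *untreated gap* is $b^t=\Delta(w^t,0)$, which lies in $[0,1]$. The *treated gap* is $a^t=\Delta(w^t,1)$.

This includes the linear model of Zeitler et al. (2023), where $b^t$ is the contribution of the missing proxies. As in their identification analysis, we work with period-wise expectations. The data are $\tau$ and the *gap series* $e^t=\Delta(w^t,I^t)$. Corollary 7 treats a single noisy trajectory.

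The estimand is the effect at a lag $0\le s\le T/4$:
$$\theta_s=a^{\tau+s}-b^{\tau+s}.$$
Its first term is observed and its second is counterfactual.

**Definition 2 (Uncertain timing).** For some $\Gamma\ge1$ and all $t$, we have $P(\tau=t\mid w)\le\Gamma/T$, where $w$ is the whole path.

The joint law of $(u,w,\tau)$ is otherwise arbitrary. In particular, $u$ may determine $\tau$. If $S$ is a set of dates determined by $w$, with $|S|\le N$, then
$$P(\tau\in S)\le \Gamma N/T. \tag{1}$$

**Definition 3 (Classes of invariant mechanisms).** Among models satisfying Definitions 1 and 2:

- $\mathcal M_L$ consists of those with $a^t\in[0,1]$ and $b^t=\psi(a^t)$, for an unknown non-decreasing $L$-Lipschitz function $\psi$ on $[0,1]$.
- $\mathcal F_J$ consists of those in which $b$ takes at most $J$ values and $a^t=\phi(b^t)$, for an unknown strictly increasing $\phi$.
- $\mathcal A$ consists of those with $a^t=b^t+\theta$, for an unknown $\theta\in\mathbb R$.

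Invariance is what makes $\psi$, $\phi$ and $\theta$ the same in every period. Some such link is necessary. If the $b^t$ are independent coin flips and $a^t$ is constant, the counterfactual is independent of the data.

**Definition 4 (Optimal bias bound).** For $0<\alpha\le1/100$, let $\rho(\mathcal C)$ be the infimum of all $r$ for which some estimator satisfies $P(|\hat\theta-\theta_s|>r)\le\alpha$ throughout the class $\mathcal C$. The effect is *identifiable* along a sequence $(T,\Gamma,s)$ with $T\to\infty$ if $\rho(\mathcal C)\to0$ for every fixed $\alpha$.

Recall that $T_s=T/(s+1)\ge2$ and $\Lambda=\Gamma/\alpha\ge100$.

**Theorem 1.** *For every integer $J\ge1$ there is an estimator, not depending on $L$ or $\Gamma$, such that throughout $\mathcal M_L$,*
$$P\big(|\hat\theta-\theta_s|>L/J\big)\le \frac{CJ\,\Gamma}{\log T_s}.$$

**Proof.** We match quantiles across the intervention on successive ranges of time scales. We stop when the value of interest becomes too rare, and take a median.

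*The estimator.* We may assume $T_s\ge8$. Let $m\ge1$ be the largest integer with $2^{2^m+1}\le T_s$, so that $2^m\ge\frac13\log T_s$. For $1\le i\le m$, put
$$N_i=2^{m-i},\qquad r_i=2^{N_i},\qquad \ell_m=s+1,\qquad \ell_{i-1}=r_i\ell_i .$$
Then $\ell_0\le T/4$. The *$i$-blocks* are the integer intervals $B_{i,j}=(j\ell_i,(j+1)\ell_i]$. For $t\in B_{i,j}$ and a set $D$ of periods, define
$$\mu^\pm_{i,t}(D)=\sum_{d=2}^{r_i}\frac1d\,\frac{|D\cap B_{i,j\pm d}|}{\ell_i}.$$
These two measures have equal total mass. At $t=\tau+s$, the measure $\mu^-_{i,t}$ uses only observed pre-intervention periods, and $\mu^+_{i,t}$ uses only observed post-intervention periods.

Partition $[0,1]$ into $J$ cells of length $1/J$. Take $t=\tau+s$, and let $\underline a,\overline a$ be the endpoints of the cell containing $a^t$. Let $E$ be the set of periods whose treated gap is in that cell. Let $F$ be the set whose treated gap is in a lower cell.

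Put $\kappa=84$, and call stage $i$ *thin* at $t$ if $\mu^+_{i,t}(E)\le2\kappa$. Let $i^*$ be the first thin stage, or $m+1$ if there is none. For $i<i^*$, set
$$\hat b_i=\min\Big\{v:\ \mu^-_{i,t}\{t':b^{t'}\le v\}\ge\mu^+_{i,t}(F)+\tfrac12\mu^+_{i,t}(E)\Big\}.$$
Let $\hat b$ be the median of these values, or $0$ if $i^*=1$. The estimator $\hat\theta=a^t-\hat b$ uses only observed quantities.

*When it can fail.* Call stage $i$ *unbalanced for $D$* at $t$ if $|\mu^+_{i,t}(D)-\mu^-_{i,t}(D)|>\kappa$. Monotonicity gives
$$\{t':b^{t'}<\psi(\underline a)\}\subseteq F,\qquad F\cup E\subseteq\{t':b^{t'}\le\psi(\overline a)\}.$$
For $i<i^*$ we have $\frac12\mu^+_{i,t}(E)>\kappa$. Hence $\hat b_i\ge\psi(\underline a)$ unless stage $i$ is unbalanced for $F$. Likewise, $\hat b_i\le\psi(\overline a)$ unless it is unbalanced for $F\cup E$.

Let $\Omega$ be the union of the $0$-blocks meeting $[1+s,T+s]$, so $|\Omega|\le2T$. Let $U_i(D)$ be the set of $t\in\Omega$ at which at least half of the first $i$ stages are unbalanced for $D$. It is a union of $i$-blocks, and $U_0(D)=\Omega$. An error above $L/J$ implies
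$$t\in E\cap U_{i^*-1}(D)\quad\text{for }D=F\text{ or }D=F\cup E. \tag{2}$$
We now fix a cell and a choice of $D$, and count such periods $t$.

*Few stages are unbalanced.* Consider the $r_i$ sub-blocks of one $(i-1)$-block. On them, $\mu^+_{i,t}(D)-\mu^-_{i,t}(D)$ is a convolution of $3r_i$ numbers in $[0,1]$ with the odd kernel $1/d$, $2\le|d|\le r_i$.

The classical inequality $|\sum_{d=1}^r\sin(d\omega)/d|<2$ bounds the Fourier transform of this kernel by $6$. By Plancherel's identity, the squared differences sum to at most $108r_i$. So at most a fraction $108/\kappa^2<1/64$ of the sub-blocks are unbalanced.

For uniform $t\in\Omega$, successive conditioning shows that any specified $j$ stages are all unbalanced with probability at most $64^{-j}$. Therefore
$$|U_i(D)|\le2^i\,64^{-i/2}|\Omega|=4^{-i}|\Omega|. \tag{3}$$

*Few periods of $E$ are thin.* Again fix an $(i-1)$-block. Let $p_j$ be the density of $E$ in its $j$th sub-block if stage $i$ is thin there, and $0$ otherwise. Put $\Pi=\sum_jp_j$. Thinness gives
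$$\sum_{j<j'}\frac{p_jp_{j'}}{j'-j}\le(1+2\kappa)\Pi,$$
where the $1$ accounts for $j'=j+1$.

For each $k=1,\dots,N_i$, split the sub-blocks into consecutive runs $Q$ of length $2^k$. By Cauchy–Schwarz,
$$2^{-k}\sum_Q\Big(\sum_{j\in Q}p_j\Big)^2\ge\Pi^2/r_i.$$
Sum over $k$. Two indices $j<j'$ share a run only if $2^k>j'-j$, so
$$\frac{N_i\Pi^2}{r_i}\le\Pi+4\sum_{j<j'}\frac{p_jp_{j'}}{j'-j}\le677\,\Pi .$$
Thus the periods of $E$ at which stage $i$ is thin fill at most a fraction $677/N_i$ of each $(i-1)$-block.

Together with (3), this bounds the number of periods satisfying (2) by
$$2T\Big(4^{-m}+\sum_{i=1}^m4^{1-i}\cdot677\cdot2^{i-m}\Big)\le CT\,2^{-m}.$$
Sum over the $J$ cells and the two choices of $D$, and apply (1). ∎

When the gap takes finitely many values, we can do much better by ignoring frequencies and comparing only *which* values occur.

Let $n=\lceil\log_2T\rceil$ and fix $0\le k_*<n$. For each scale $k_*\le k<n$, consider the windows
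$$V_k^-(t)=[t-2^k,t),\qquad V_k^+(t)=[t,t+2^k).$$
Given a series, the *full summary* of a window is its set of values. The *extreme summary* is the set consisting of its minimum and maximum. Fix one kind of summary.

The *state* of date $t$ at scale $k$ is the pair $(A,B)$ of summaries of $V_k^-(t)$ and $V_k^+(t)$. It has a *right mark* if some value in $B$ cannot occur in a window with summary $A$. For full summaries this means $B\not\subseteq A$. For extreme summaries it means $B\not\subseteq[\min A,\max A]$. A *left mark* is defined by exchanging $A$ and $B$.

A date is *exceptional* if it has at least half of its $2(n-k_*)$ possible marks.

**Lemma 2.** *A series with at most $J$ values has at most $K_J\sqrt{2^{k_*}T}$ exceptional dates in $\{1,\dots,T\}$, where $K_J$ depends only on $J$. For extreme summaries one can take $K_J=C_0^J$, with $C_0>1$ absolute.*

The proof is in Appendix A.

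**Theorem 3.** *There is an estimator, not depending on $J$ or $\Gamma$, such that throughout $\mathcal F_J$,*
$$P(\hat\theta\ne\theta_s)\le\sqrt2\,K_J\,\Gamma/\sqrt{T_s}.$$

**Proof.** Take $k_*=\lceil\log_2(s+1)\rceil$, so that every $V_k^+(\tau)$ contains $\tau+s$. Suppose $a^{\tau+s}$ is the $j$th smallest and $j'$th largest distinct value observed in $V_k^+(\tau)$. Make two guesses at scale $k$:

- the $j$th smallest distinct value in $V_k^-(\tau)$, or $+\infty$ if there is none;
- the $j'$th largest distinct value in $V_k^-(\tau)$, or $-\infty$ if there is none.

Let $\hat b$ be the median of all the guesses, truncated to $[0,1]$, and put $\hat\theta=a^{\tau+s}-\hat b$.

Let $(A,B)$ be the state of $\tau$ at scale $k$ for the series $b$, with full summaries. Since $\phi$ is strictly increasing, $\beta=b^{\tau+s}$ has ranks $j$ and $j'$ in $B$. If $B\subseteq A$, the first guess is at most $\beta$ and the second is at least $\beta$. If $A\subseteq B$, both inequalities reverse.

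So the number of guesses above $\beta$ is at most the number of marks, and so is the number below $\beta$. Unless $\tau$ is exceptional, both numbers are less than half the total, and $\hat b=\beta$. Lemma 2 and (1) finish the proof. ∎

### 3.2 Sensitivity analysis and the failure of identifiability

We now show that Theorems 1 and 3 are optimal. Write $\pi(t\mid z)=P(\tau=t\mid z)$.

**Lemma 4.** *Let $\tau,z,z'$ be defined on one probability space. Suppose $z$ determines paths $(a,b)$ obeying a fixed mechanism from one of the three classes. Suppose $z'$ determines paths $(a',b')$ obeying another mechanism from the same class. Assume that, with probability greater than $1/2$, all of the following hold:*

- *the two gap series coincide;*
- *the two effects differ by at least $\delta$;*
- *$T\pi(\tau\mid z)\le\Lambda/4$ and $T\pi(\tau\mid z')\le\Lambda/4$.*

*Then every estimator errs by at least $\delta/2$ with probability greater than $\alpha$ in some model of the class.*

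**Proof.** Intersect the stated event with an independent event of probability $4\alpha$, and call the result $G$. Then $P(G)>2\alpha$ and
$$p_t(z):=P(G,\tau=t\mid z)\le\Gamma/T.$$
Keep $\tau$ on $G$. Off $G$, redraw it with probabilities proportional to $\Gamma/T-p_t(z)$. These numbers sum to $\Gamma-P(G\mid z)\ge1-P(G\mid z)$, so the new date has conditional probabilities at most $\Gamma/T$. Do the same for $z'$.

To obtain two structural models, take $u$ and the donors constant, $h=0$ and $w^t=(a^t,b^t)$, and let $g$ select the coordinate indicated by $I^t$. On $G$ the two models give the same data, so any estimate is at least $\delta/2$ from one of the two effects. The two error probabilities therefore sum to more than $2\alpha$. ∎

We use two ways of hiding a unit step. Each gives a random index $j\in\{1,\dots,T'\}$ and two sequences differing by $\mathbf 1\{i\ge j\}$.

**The Gaussian tree.** Let $N=\lceil\log_2T'\rceil+1$ and $v>0$. Attach an independent variable $\zeta_Q\sim\mathcal N(0,N/v)$ to each dyadic interval $Q\subseteq(0,2^{N-1}]$. Let $Z^i$ be the sum of these variables over the binary decomposition of $(0,i]$. Its standard deviation is at most $M=N/\sqrt v$.

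Take $j$ uniform, and obtain $\zeta'$ by adding $1$ to each of the $N$ variables whose interval contains $j$. The corresponding sums are $Z'^i=Z^i+\mathbf 1\{i\ge j\}$. The likelihood ratio of this shift, evaluated at $\zeta'$, is
$$\exp(v/2+\sqrt v\,\xi),\qquad \xi=\frac{\sqrt v}{N}\sum_{Q\ni j}\zeta_Q\sim\mathcal N(0,1). \tag{4}$$

We also need a fact about posteriors. Suppose $j$ is uniform and, given $j$, a variable $z$ has density $\mathcal L_j$ with respect to a fixed probability measure. Its marginal density $\bar{\mathcal L}=\sum_i\mathcal L_i/T'$ satisfies $P(\bar{\mathcal L}(z)\le1/5)\le1/5$. By Bayes' rule,
$$T'P(j\mid z)\le5\mathcal L_j(z)\quad\text{with probability at least }4/5. \tag{5}$$

**The labelled tree.** Take integers $d\ge0$ and $K\ge1$ with $3^dK^2\le T'$. A node of *type* $(r,p)$ has $r$ children. If its label is $v\in\{0,1\}$, exactly $p+v$ of its children must have label $1$. Form an ordered tree with $d$ levels of type $(3,1)$, one of type $(K,0)$ and one of type $(K,K-1)$.

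A leaf is *pivotal* if all labels on its path from the root agree. Every valid labelling has $2^dK$ pivotal leaves. Flipping the labels on a pivotal path gives another valid labelling, in which the same leaf is pivotal.

Choose uniformly a pair $(z,j)$ consisting of a labelling with root $0$ and a pivotal leaf. Let $z'$ be the flipped labelling. Flipping is a bijection between such pairs for the two root labels, so
$$P(j\mid z)=P(j\mid z')=1/(2^dK). \tag{6}$$

Let $S^i$ count the leaves labelled $1$ among the first $i$. By induction, the number of such leaves below a node is its label plus a constant depending on its level. Up to a deterministic term, $S^i$ is therefore the label of leaf $i$ plus the labels of all left siblings along its path.

The sum of these sibling labels varies by at most $2$ at a ternary level, and by at most $1$ at each of the other two levels. Subtracting a deterministic sequence from $S$ and $S'$ thus gives
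$$X^i,X'^i\in\{0,\dots,2d+3\},\qquad X'^i=X^i+\mathbf 1\{i\ge j\}.$$
Both sequences are kept constant beyond the last leaf.

**Placing the sequences in time.** For $s=0$, take $T'=T$, let period $i$ carry entry $i$, and put $\tau=j$.

For $s\ge1$, take $T'=\lfloor T/(2s)\rfloor$. Let the periods in $((2i-1)s,2is]$ carry entry $i$, and draw $\tau$ uniformly from $((2j-2)s,(2j-1)s]$.

In all remaining periods, set both gaps to $0$. In either case, period $\tau+s$ carries entry $j$, and entry $i$ is treated exactly when $i\ge j$. Moreover,
$$T'\le T_s,\qquad T\pi(\tau\mid z)\le4T'P(j\mid z), \tag{7}$$
and likewise for $z'$.

**Theorem 5.**

*(a) For $L\ge2$,*
$$c\min\Big\{1,\frac{\Lambda}{\log T_s}\Big\}\le\rho(\mathcal M_L)\le CL\min\Big\{1,\frac{\Lambda}{\log T_s}\Big\}.$$
*For fixed $L\ge2$, the effect is identifiable if and only if $\Gamma=o(\log T_s)$.*

*(b) For $J\ge5$, every estimator errs by at least $1/10$, with probability greater than $\min\{1/100,\Gamma/(32\sqrt{T_s})\}$, in some model of $\mathcal F_J$. For fixed $J\ge5$, the effect is identifiable if and only if $\Gamma=o(\sqrt{T_s})$.*

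**Proof.** (a) For the upper bound, use Theorem 1 with $J=\lfloor\log T_s/(C\Lambda)\rfloor$. If this is zero, use $\rho\le1$.

For the lower bound, take the Gaussian tree with $\sqrt v=1/200$, so $M=200N$. Put $R=\max\{2,200M/\Lambda\}$, which is at most $2M$. Given $j$, draw $\zeta$ *conditionally on* $|Z^j|\le R$. This event has probability at least
$$P(|\mathcal N(0,1)|\le R/M)\ge0.47R/M\ge94/\Lambda.$$
With respect to the unconditioned, unshifted Gaussian law, the density of $\zeta$ is therefore at most $\Lambda/94$. The density of $\zeta'$ is at most $\Lambda/94$ times the ratio in (4).

Regressing $\xi$ on $Z^j$ shows that the conditioning leaves $\mathbb E\xi^2\le1$. So with probability at least $0.99$ we have $\xi\le10$, and the ratio in (4) is at most $1.06$. By (5) and (7), with probability at least $0.59$, both $T\pi(\tau\mid\zeta)$ and $T\pi(\tau\mid\zeta')$ are at most
$$20\cdot1.06\,\Lambda/94<\Lambda/4.$$

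Let $\varsigma(x)=1/(1+e^{-x})$, and define the entries of the two models by
$$b=\varsigma(Z/R),\quad a=\varsigma((Z+1)/R),\qquad a'=b'=\varsigma(Z'/R).$$
The first mechanism is $\psi(a)=a/(a+(1-a)e^{1/R})$. It fixes $0$, is increasing, and has Lipschitz constant $e^{1/R}<2$. The second is the identity.

The two gap series coincide. The second effect is $0$, and the first is at least $\varsigma'(3/2)/R>1/(7R)$. Lemma 4 gives $\rho\ge1/(14R)$. Since $N\le C\log T_s$, the lower bound follows.

(b) Take the labelled tree with $d=0$ and $K=\lfloor\sqrt{T'}\rfloor$. Define the entries by
$$b=(1+X)/5,\quad a=(2+X)/5,\qquad a'=b'=(1+X')/5.$$
Including the value $0$, each untreated path takes at most five values, and both mechanisms are strictly increasing. The gap series coincide, and the effects are $1/5$ and $0$.

By (6) and (7), both $T\pi(\tau\mid z)$ and $T\pi(\tau\mid z')$ are at most $8\sqrt{T_s}$. Apply Lemma 4 with $\alpha=\min\{1/100,\Gamma/(32\sqrt{T_s})\}$. Theorem 3 gives the other direction. ∎

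### 3.3 The optimal bias bound for additive effects

In the standard linear synthetic control model with a constant effect, $e^t=b^t+\theta I^t$. Here the square-root threshold holds without any restriction on the number of values.

**Theorem 6.** *For all $T\ge4$, $\Gamma\ge1$ and $\alpha\le1/100$, up to absolute constant factors,*
$$\rho(\mathcal A)\asymp\frac{\min\{1,\sqrt{\log\Lambda/\log T}\}}{1+\log_+(\sqrt T/\Lambda)}.$$
*In particular, the effect is identifiable if and only if $\Gamma=o(\sqrt T)$.*

**Proof.** *Upper bound under strong confounding.* For a series $q$, let $D_t(q)$ be the median of the $2n$ numbers
$$\max_{V_k^+(t)}q-\max_{V_k^-(t)}q,\qquad\min_{V_k^+(t)}q-\min_{V_k^-(t)}q,\qquad0\le k<n .$$
Then $D_\tau(e)=\theta+D_\tau(b)$.

Suppose $q$ lies in an interval of length $r$. Split this interval into $J$ equal cells, and apply Lemma 2 to the series of cell indices, with extreme summaries and $k_*=0$. A difference of maxima above $r/J$ produces a right mark, and a difference of minima above $r/J$ produces a left mark. Differences below $-r/J$ produce the opposite marks. Therefore
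$$\#\{1\le t\le T:|D_t(q)|>r/J\}\le C_0^J\sqrt T. \tag{8}$$
By (1),
$$P(|D_\tau(e)-\theta|>1/J)\le C_0^J\,\Gamma/\sqrt T.$$
Take the largest $J$ for which the right side is at most $\alpha$, and use $\rho\le1$ if there is none. This gives $\rho\le C/(1+\log_+(\sqrt T/\Lambda))$.

Put $m=\lfloor\log_5T\rfloor$. The bound just proved suffices when $\log\Lambda>m/3600$.

*Upper bound under weak confounding.* Now suppose $x:=\sqrt{\log\Lambda}\le\sqrt m/60$. Let $\Omega$ be the union of the intervals $(j5^m,(j+1)5^m]$ meeting $[1,T]$, so $|\Omega|\le2T$. Fix $b$, and first take the date uniform on $\Omega$.

Let $Q_0\supset\dots\supset Q_m$ be the intervals containing the date under repeated division into five equal parts. Let $M_1,\dots,M_5$ be the maxima of $b$ on the parts of $Q_{k-1}$, and put $G_k=2M_3-M_1-M_5$. Set $\sigma_k=1$ if $Q_k$ is the second part, $\sigma_k=-1$ if it is the fourth, and $\sigma_k=0$ otherwise.

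When $\sigma_k\ne0$, computing the same contrast from $e$ and multiplying by $\sigma_k$ gives $Y_k=\theta+\sigma_kG_k$. Put $\eta=200/m$, and let $\chi$ truncate to $[-\eta,\eta]$. Take as the estimator any zero of the non-increasing Huber score
$$\Psi(\vartheta)=\sum_{k:\sigma_k\ne0}\chi(Y_k-\vartheta).$$

Call step $k$ a *drop* if $\max_{Q_{k-1}}b-\max_{Q_k}b>\eta/4$. There are at most $4/\eta=m/50$ drops. If $|G_k|>\eta/2$, a drop has conditional probability at least $1/5$ given $Q_{k-1}$. Also, $\Psi(\theta)=\sum_k\sigma_k\chi(G_k)$ is a sum of martingale differences.

By the Azuma–Hoeffding inequality, outside an event of probability $4e^{-2x^2}$,
$$\#\{k:\sigma_k\ne0\}\ge\tfrac{2m}5-x\sqrt m,\qquad\#\{k:|G_k|>\tfrac\eta2\}\le\tfrac m{10}+5x\sqrt m,\qquad|\Psi(\theta)|\le2\eta x\sqrt m .$$
Then at least $m/5$ terms of $\Psi$ have slope $-1$ throughout $[\theta-\eta/2,\theta+\eta/2]$. With $\delta=11\eta x/\sqrt m<\eta/2$, it follows that $\Psi(\theta+\delta)<0<\Psi(\theta-\delta)$. The error is thus at most
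$$\delta=2200\sqrt{\log\Lambda}\,/\,m^{3/2}.$$
By (1), the failure probability under the actual law of $\tau$ is at most $8\Gamma/\Lambda^2\le\alpha$.

*Lower bound under weak confounding.* For both lower bounds, take $T'=T$ and $\tau=j$. Extend each sequence by zero before period $1$ and as a constant after period $T$.

Use the Gaussian tree, without conditioning, with $v=\frac15\min\{\log\Lambda,\log T\}$. Put $R=3M\sqrt N\ge1$. A union bound gives $\max_t|Z^t|\le R$ with probability at least $0.99$.

The first model has $b=\frac12+Z/(4R)$ and effect $1/(4R)$. The second has $b'=\frac12+Z'/(4R)$ and effect $0$. Replace any untreated path that leaves $[0,1]$ by the zero path. The gap series coincide whenever $\max_t|Z^t|\le R$.

We have $T\pi(\tau\mid\zeta)=1$. Since $P(\xi>1)<0.16$, equations (4) and (5) give, with probability at least $0.64$,
$$T\pi(\tau\mid\zeta')\le5e^{v+1/2}\le\Lambda/4.$$
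Lemma 4 yields $\rho\ge\sqrt v/(24N^{3/2})$. This is the claimed order when $\Lambda\le T^{2/5}$, or when $T$ is below any fixed constant.

*Lower bound under strong confounding.* Let $\Lambda>T^{2/5}$. Let $d\ge0$ be the least integer with $8\sqrt T(\sqrt3/2)^d\le\Lambda$. Then
$$d\le1+7\log_+(8\sqrt T/\Lambda),$$
so $3^d\le3(8T^{1/10})^{7.7}\le T$ once $T$ exceeds an absolute constant.

Use the labelled tree with $K=\lfloor\sqrt{T/3^d}\rfloor$. Then
$$T/(2^dK)\le2\sqrt T(\sqrt3/2)^d\le\Lambda/4.$$
Compare $b=X/(2d+3)$, with effect $1/(2d+3)$, against $b'=X'/(2d+3)$, with effect $0$. Equation (6) and Lemma 4 give $\rho\ge1/(4d+6)$, as required. ∎

The statistic $D_t$ also gives a sensitivity analysis that can be carried out without knowing any constants. It tolerates observation noise as well.

**Corollary 7.** *Consider the class $\mathcal A$.*

*(a) Retain a value $\vartheta$ when*
$$\#\{1\le t\le T:|D_t(e-\vartheta I)|\ge|D_\tau(e-\vartheta I)|\}>T/\Lambda .$$
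*The true $\theta$ is retained with probability at least $1-\alpha$. On that event, if $J\ge2$ and $C_0^J\Lambda\le\sqrt T$, every retained value is within $2/(J-1)$ of $\theta$.*

*(b) Suppose only $\tau$ and the single trajectory $y^t-h(x^t)$ are observed. Suppose its deviations from $e^t$ are $\sigma$-sub-Gaussian given $(u,w,\tau)$. For each integer $1\le\ell\le T/8$, there is an estimator such that, for every $J\ge1$,*
$$|\hat\theta-\theta|\le1/J+2\sigma\sqrt{2\log(6T/\alpha)/\ell}$$
*with probability at least $1-\alpha-3C_0^J\,\Gamma\sqrt{\ell/T}$. For fixed $\sigma$, consistency is therefore possible whenever $\Gamma=o(\sqrt{T/\log T})$.*

**Proof.** (a) At $\vartheta=\theta$ the series is $b$, and at most $T/\Lambda$ dates lead to rejection. Coverage follows from (1).

The series $e-\vartheta I$ has range at most $1+|\theta-\vartheta|$. By (8), a retained value satisfies
$$|D_\tau(b)+\theta-\vartheta|\le(1+|\theta-\vartheta|)/J.$$
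Combining this inequality at $\vartheta$ and at $\theta$ gives the claim.

(b) Put $T'=\lfloor T/(2\ell)\rfloor$. Split each of $(-T,0]$, $(0,T]$ and $(T,2T]$ into $2T'$ blocks, with lengths between $\ell$ and $2\ell$. Keep alternate blocks, choosing the parity that omits the block containing $\tau$. Apply the median statistic to the retained block means, with $T'$ in place of $T$.

For each parity, the block means of $b$ are determined by $w$. By (8), at most $4\ell C_0^J\sqrt{T'}$ dates in total give a noiseless error above $1/J$. Apply (1) to these dates.

With probability at least $1-\alpha$, every block mean of the noise has magnitude at most $\sigma\sqrt{2\log(6T/\alpha)/\ell}$. This changes the statistic by at most twice that amount. ∎

## 4 Conclusion

A shifting latent cause without proxies need not prevent identification. If its contribution is bounded and the mechanism is invariant and monotone in one of the senses above, what matters is how well that cause predicts the intervention date. The tolerated confounding is logarithmic in $T$ for Lipschitz mechanisms. It is of square-root order for finite-valued or additive mechanisms. No estimator can improve these thresholds.

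The results have limits. The synthetic control $h$ is taken as known, and $\Gamma$ must be supplied by the analyst. Theorems 1 and 3 use expected gaps, and we treat a single noisy trajectory only for additive effects. The logarithmic rates are slow and our constants are large, so the theorems describe what is learnable and do not promise precision in short panels.

## Appendix A: Proof of Lemma 2

Let $q$ bound the size of a summary. Thus $q=J$ for full summaries and $q=2$ for extreme summaries. Both kinds have the following property: a sub-window has the same summary as a window exactly when it contains an occurrence of every value in that summary.

For a state $\lambda$, put $\gamma(\lambda)=1$, $\frac12$ or $0$ according as it has zero, one or two marks. Dyadic intervals have the form $(j2^k,(j+1)2^k]$.

**Step 1: one state.** Fix a dyadic interval $Q$ of length $2^m$, with $k_*<m\le n$, and a state $\lambda=(A,B)$. Call a date in $Q\cap[1,T]$ *eligible* if its state at scale $m-1$ is $\lambda$. Its *rank* is the least scale $k\ge k_*$ at which its state is $\lambda$.

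Let $N_k$ count the dyadic intervals of length $2^k$ that contain an eligible date of rank $k$. We claim that
$$\sum_{k=k_*}^{m-1}N_k\,2^{-\gamma(\lambda)(m-k)}\le25q. \tag{9}$$

An eligible date $t$ has at most $2q$ *landmarks*:

- for each value in $A$, its last occurrence $p<t$, at distance $t-p$;
- for each value in $B$, its first occurrence $p\ge t$, at distance $p-t+1$.

Let $d(t)\le2^{m-1}$ be the largest of these distances. The rank of $t$ is $\max\{k_*,\lceil\log_2d(t)\rceil\}$. In particular, dates of rank $k$ that share a landmark on the same side meet at most two dyadic intervals of length $2^k$.

*No marks.* The term $k=k_*$ in (9) is at most $1$. A date of rank $k>k_*$ has a landmark at distance in $(2^{k-1},2^k]$.

Fix a value in $B$. For each occurrence $p$ that serves as its landmark, let $\ell(p)$ be the largest distance to $p$ from an eligible date using it. The interval $(p-\ell(p),p]$ contains no other occurrence of this value, so these intervals are disjoint. They lie in an interval of length $\frac32 2^m$.

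The contribution of this value to $\sum_kN_k2^k$ is therefore at most
$$\sum_p\ \sum_{k:\,2^{k-1}<\ell(p)}2\cdot2^k\le8\sum_p\ell(p)\le12\cdot2^m.$$
Values in $A$ are treated symmetrically. Hence the left side of (9) is at most $1+24q$.

*One mark.* Suppose it is a right mark, witnessed by $v\in B$. Let $t<t'$ be eligible dates in the same half of $Q$. Then $[t,t')\subseteq V^-_{m-1}(t')$, so this interval contains no occurrence of $v$. Thus all eligible dates in one half share their landmark for $v$. A left mark similarly gives a shared left landmark.

It follows that $N_k\le4$ for every $k$. The left side of (9) is at most $4\sum_{j\ge1}2^{-j/2}<10$.

*Two marks.* In each half of $Q$, the eligible dates share a left landmark $p^-$ and a right landmark $p^+$. They all lie in $(p^-,p^+]$. Put $\ell=p^+-p^-$. The distances to these two landmarks sum to $\ell+1$, so $d(t)>\ell/2$. The dates with $d(t)\le\ell$ therefore have at most two ranks.

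If $d(t)>\ell$, the farthest landmark lies outside $[p^-,p^+]$. It is the last occurrence before $p^-$ of a value in $A$, or the first occurrence after $p^+$ of a value in $B$. There are at most $2q$ possibilities. For each, the relevant distances exceed $\ell$ and differ by less than $\ell$, so they give at most two ranks.

Each half thus has at most $2+4q$ ranks, and each rank accounts for at most two dyadic intervals in that half. Hence $\sum_kN_k\le8+16q$. This proves (9).

**Step 2: all scales.** For a date $t$, list its distinct states $\lambda^1,\dots,\lambda^r$ from coarse to fine. Each occupies consecutive scales. As the scale increases, every change of state enlarges a set of values or its range, so $r\le2J-1$.

The number of possible lists is bounded by a function $H_J$ of $J$. For extreme summaries, pad the list to length $2J$ by repetition. It is then described by four monotone sequences in a $J$-element set, so we may take
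$$H_J=\binom{3J}{J}^4\le8^{4J}.$$

Put $m_0=n$, and let $m_j$ be the least scale with state $\lambda^j$, so $m_r=k_*$. Let $Q_j$ be the dyadic interval of length $2^{m_j}$ containing $t$. Then $Q_0=(0,2^n]$, and $t$ has rank $m_j$ for the pair $(Q_{j-1},\lambda^j)$.

Give the chain $Q_0\supset\dots\supset Q_r$ the weight
$$\prod_{j=1}^r2^{-\gamma(\lambda^j)(m_{j-1}-m_j)}.$$
Applying (9) repeatedly shows that the distinct chains with a given list have total weight at most $(25q)^r$.

For an exceptional date, the sum of $\gamma$ over all scales is at most $(n-k_*)/2$. Its chain therefore has weight at least $2^{-(n-k_*)/2}$. Each chain accounts for at most $2^{k_*}$ dates. The number of exceptional dates is consequently at most
$$H_J(25q)^{2J}\,2^{(n+k_*)/2}\le\sqrt2\,H_J(25q)^{2J}\sqrt{2^{k_*}T}.$$
For extreme summaries, $q=2$ and the coefficient is at most $C_0^J$ for an absolute constant $C_0$. ∎
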